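\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Simultaneous perturbed minimization of Lipschitz families and microscopic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On every infinite-dimensional Banach space we construct a perturbation space, in the sense of Topalova and Zlateva, and a segment of lower semicontinuous functions such that, whichever perturbation is added, the infimum is attained only on a microscopic set of parameters, hence on a set of Hausdorff dimension zero. This is sharp: a separable metric space is microscopic if and only if, in every perturbation space, every Lipschitz family indexed by it acquires minima under one common perturbation. We also characterize the separable metric spaces for which such perturbations are always generic.
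\end{abstract}

\section{Introduction}\label{sec:intro}

A variational principle makes a minimization problem solvable by adding a small function to the objective. When the problem depends on a parameter, one would like to solve it for all values of the parameter together. For convex problems there is a well developed theory, see Georgiev~\cite{Geo} and Deville and Proch\'azka~\cite{DP}.

Topalova and Zlateva~\cite{TZ} dropped convexity. They proved that a generic element of any \emph{perturbation space} (the definition is recalled in Section~\ref{sec:abstract}) gives strong minima to all terms of a suitably convergent sequence of functions and to its limit, and that the minimizers converge. They proposed this as a step towards general compact sets of parameters. In~\cite[Theorem~1.2]{TZ2} they showed that over a complete separable parameter space a generic perturbation gives strong minima on a dense $G_\delta$ set of parameters. Minimizers may jump, so some parameters must be excluded~\cite[Example~1.4]{TZ2}.

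We determine exactly which sets of parameters the method is guaranteed to reach when the dependence on the parameter is Lipschitz. These sets may be uncountable, but they are very small, and beyond them even the existence of minimizers is lost.

For a complete metric space $(X,d)$ let $\Gamma(X)$ be the set of functions $X\to\R\cup\{+\infty\}$ that are proper, lower semicontinuous and bounded below. Put
$$
\Omega_f(r):=\{x\in X:\ f(x)\le\inf f+r\}.
$$
A minimum is \emph{strong} if all minimizing sequences converge to the minimizer. By Cantor's intersection theorem, $f\in\Gamma(X)$ has a strong minimum exactly when $\inf_{r>0}\diam\Omega_f(r)=0$.

Let $(T,\rho)$ be a nonempty metric space. A family $(f_t)_{t\in T}$ in $\Gamma(X)$ is \emph{Lipschitz} if $f_s\le f_t+L\rho(s,t)$ for some $L$ and all $s,t\in T$. The parameters solved by a perturbation $g$ form the set
$$
S(g):=\{t\in T:\ f_t+g\text{ attains its infimum on }X\}.
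$$

A set $A\subset T$ is \emph{microscopic} if for every $\theta\in(0,1)$ it can be covered by sets $C_1,C_2,\dots$ with $\diam C_j\le\theta^j$. The notion is due to Appell~\cite{App}; see~\cite{ZN} for a recent study. Microscopic sets have Hausdorff dimension zero. We need also a variant with finite covers, modelled on Zindulka's upper Hausdorff measure~\cite{Zin}. Call $A$ \emph{$\theta$-small} if for every $\lambda>0$ it has a finite cover $C_1,\dots,C_m$ with $\diam C_j\le\lambda\theta^j$. Call $A$ \emph{upper microscopic} if for every $\theta\in(0,1)$ it is a countable union of $\theta$-small sets.

Our main result is the following example.

\begin{thm}\label{thm:example}
On every infinite-dimensional Banach space $E$ there is a perturbation space $\cP$ with the following property. For every separable metric space $T$ there is a Lipschitz family $(f_t)_{t\in T}$ in $\Gamma(E)$ such that
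\begin{itemize}
\item[(a)] $S(g)$ is microscopic for every $g\in\cP$;
\item[(b)] $\bigcap_{g\in G}S(g)$ is upper microscopic for every dense $G_\delta$ set $G\subset\cP$.
\end{itemize}
For $T=[0,1]$ the family can be a segment $f_t=(1-t)f_0+tf_1$ of functions with a common closed domain. The members of $\cP$ are Lipschitz, and they are $C^1$ if the norm of $E$ is Fr\'echet differentiable off the origin.
\end{thm}

Note that in (a) the perturbation need not be small and the minimum need not be unique. In particular, the dense $G_\delta$ set of parameters in \cite[Theorem~1.2]{TZ2} may have Hausdorff dimension zero for every choice of the perturbation.

Neither (a) nor (b) can be strengthened. We prove this in a form that also allows moving constraints. Call a family \emph{epi-Lipschitz} if, for some $L$ and all $s,t\in T$, $x\in X$,
$$
f_s(x)\ge\inf\{f_t(y):\ d(y,x)\le L\rho(s,t)\}-L\rho(s,t).
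$$
This is a two-sided quantitative version of condition (1.2) of~\cite{TZ}.

\begin{thm}\label{thm:positive}
Let $\cP$ be a perturbation space on a complete metric space $X$ and let $(f_t)_{t\in T}$ be a family in $\Gamma(X)$. Assume that either the family is Lipschitz, or it is epi-Lipschitz and $\cP$ consists of Lipschitz functions. Let $U$ be the set of $g\in\cP$ such that $f_t+g$ has a strong minimum, say at $x_t$, for every $t\in T$.
\begin{itemize}
\item[(a)] If $T$ is microscopic, then $U$ is dense in $\cP$.
\item[(b)] If $T$ is upper microscopic, then $U$ contains a dense $G_\delta$ subset of $\cP$.
\end{itemize}
For each $g\in U$ the maps $t\mapsto x_t$ and $t\mapsto f_t(x_t)$ are continuous.
\end{thm}

The two theorems together give the characterization.

\begin{cor}\label{cor:main}
Let $T$ be a separable metric space. The set $U$ is nonempty for all $X$, all $\cP$ and all Lipschitz families over $T$ if and only if $T$ is microscopic. It contains a dense $G_\delta$ set for all such data if and only if $T$ is upper microscopic. Both statements remain true if ``strong minimum'' is replaced by ``minimum''.
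\end{cor}

Concatenating finite covers shows that upper microscopic sets are microscopic. Enlarging the covering sets to open ones shows that $\sigma$-compact microscopic sets are upper microscopic. So for compact $T$ there is a single threshold. In general there are two: upper microscopic sets of reals are meagre, while the rationals lie in a microscopic $G_\delta$ set.

Both classes are unchanged when $\rho$ is replaced by $\rho^\alpha$, $0<\alpha<1$, so the corollary holds for H\"older families too. Mere continuity is not enough. Every uncountable compact metric space maps continuously onto $[0,1]$, and pulling back the segment of Theorem~\ref{thm:example} gives a continuous family that no perturbation solves at all parameters.

If only small perturbations are allowed, the obstruction appears already for real-valued functions on the line. It comes from a quantitative fact about finitely many functions, which is part (b) below.

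\begin{thm}\label{thm:noncompact}
Let $X$ be a noncompact complete metric space. There is $\eps_0>0$ such that for every $\theta\in(0,1)$ some perturbation space $\cP$ on $X$ has the following properties.
\begin{itemize}
\item[(a)] Over every separable metric space $T$ there is a Lipschitz family of bounded Lipschitz functions such that, whenever $\|g\|_\cP\le1$, the set $S(g)$ is covered by sets $C_1,C_2,\dots$ with $\diam C_j\le\theta^j$.
\item[(b)] There are bounded Lipschitz functions $f_1,f_2,\dots$ such that
$$
\max_{i\le N}\diam\Omega_{f_i+g}(\theta^N)\ge\eps_0\quad\text{whenever }N\in\N,\ \|g\|_\cP\le1.
$$
\end{itemize}
For $X=\R$ one can take a space of $C^1$ functions on which the translations act isometrically.
\end{thm}

The exponential order in (b) is the worst possible, as one sees by applying Lemma~\ref{lem:porous} below $N$ times.

Our perturbation spaces are built for the purpose, and they use a particular feature of the definition in~\cite{TZ}: a function that peaks at a point need not vanish far from that point. The principles of Deville, Godefroy and Zizler~\cite{DGZ} and of Deville and Revalski~\cite{DR} use bumps with small support instead. For one function, or for a sequence, the two settings lead to the same conclusion. Our last result shows that for larger families they do not, and that noncompactness is needed in Theorem~\ref{thm:noncompact}.

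\begin{thm}\label{thm:poly}
Let $\cP$ be a perturbation space on a complete metric space $X$. Assume one of the following.
\begin{itemize}
\item[(H1)] $X$ is compact. In this case put $\nu=1$.
\item[(H2)] For every $\eps>0$ there is $M$ such that for each $x\in X$ some $b\in\cP$ satisfies $\|b\|_\cP\le M$, $0\le b\le 1=b(x)$ and $\diam\{b>0\}\le\eps$. In this case put $\nu=4$.
\end{itemize}
Then for every $\eps>0$ there is $\kappa>0$ such that for any $N$ and any $f_1,\dots,f_N\in\Gamma(X)$ some $g$ with $\|g\|_\cP\le1$ satisfies
$$
\max_{i\le N}\diam\Omega_{f_i+g}(\kappa N^{-\nu})\le\eps .
$$
Moreover, $U$ contains a dense $G_\delta$ set for every Lipschitz family over a totally bounded space of upper box dimension less than $1/\nu$.
\end{thm}

We do not claim that the exponent $4$ is optimal.

The main new ingredient is the construction behind Theorems~\ref{thm:example} and~\ref{thm:noncompact}. The positive results adapt known techniques. Lemma~\ref{lem:porous} is the porosity argument of~\cite{DR}, see also~\cite{GZZ}. The nested balls in the proof of Theorem~\ref{thm:positive} follow the proof of the Galvin--Mycielski--Solovay theorem. Perkowska and \.Zeberski~\cite{PZ} used that scheme for microscopic and porous subsets of the Cantor group. The distinction between (a) and (b) parallels the one between strong measure zero and meagre-additive sets, see~\cite{Zin}. Lemma~\ref{lem:isolation} is a continuous variant of the isolation lemma of Mulmuley, Vazirani and Vazirani~\cite{MVV}.

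Section~\ref{sec:lem} analyses a minimization problem on the integers, from which all our examples are assembled. Section~\ref{sec:abstract} contains the facts about perturbation spaces that we need. The theorems are proved in Sections~\ref{sec:example}--\ref{sec:rest}.

\section{Lemmata}\label{sec:lem}

Fix a sequence $(\omega_j)_{j\ge1}$ of zeros and ones in which every finite word occurs infinitely often as a block of consecutive terms. For $\eta\in(0,1)$ define $\beta:\Z\to[0,1]$ by
$$
\beta(j):=0\quad(j<0),\qquad\beta(0):=1,\qquad\beta(j):=(1-\eta)\omega_j\quad(j>0).
$$
Thus $\beta$ has a peak at $0$, vanishes to the left of it, and shows every pattern to the right of it. Our perturbations are combinations of its translates: for $a\in\ell_1=\ell_1(\Z)$ put
$$
u_a(n):=\sum_{m\in\Z}a_m\beta(n-m)=a_n+(1-\eta)\sum_{m<n}\omega_{n-m}a_m .
$$
Clearly $|u_a|\le\|a\|_1$. With $a_m^+:=\max\{a_m,0\}$, set
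$$
v(a):=(1-\eta)\sum_{m\in\Z}a_m^+,\qquad
\sigma_n(a):=\sum_{m\ge n}a_m^+,\qquad
\Delta_n(a):=\eta\sigma_n(a)-\sigma_{n+1}(a).
$$
Since $\Delta_n(a)=\eta a_n^+-(1-\eta)\sigma_{n+1}(a)$, each $\Delta_n$ is $1$-Lipschitz on $\ell_1$.

Let $(T,\rho)$ be separable. Choose $(t_n)_{n\in\Z}$ in $T$ so that for every $p\in\N$, every $F\subset\{-p,\dots,p\}$ and every nonempty open $V\subset T$ there are infinitely many $n>p$ with
\begin{equation}\label{eq:pattern}
t_n\in V\quad\text{and}\quad\{m:\ |m|\le p,\ \omega_{n-m}=1\}=F.
\end{equation}
To do so, list all triples $(p,F,V)$ with $V$ from a countable base, each of them infinitely often. Assign to the entries of the list increasing indices $n>p$ satisfying the second condition, and pick $t_n\in V$. The remaining $t_n$ are arbitrary. Define
$$
\varphi_t(n):=\min\{1,\rho(t,t_n)\}^2+\min\{1,2^{-n}\},\qquad t\in T,\ n\in\Z .
$$
These functions do not depend on $\eta$. They take values in $(0,2]$ and satisfy $|\varphi_s-\varphi_t|\le2\rho(s,t)$.

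\begin{lem}\label{lem:level}
For all $a\in\ell_1$, $t\in T$ and $n\in\Z$,
\begin{equation}\label{eq:excess}
u_a(n)\le v(a)+\Delta_n(a),
\end{equation}
\begin{equation}\label{eq:liminf}
\limsup_{m\to+\infty}u_a(m)=v(a),\qquad\liminf_{m\to+\infty}(\varphi_t-u_a)(m)=-v(a).
\end{equation}
Consequently, if $n$ minimizes $\varphi_t-u_a$, then $\varphi_t(n)\le\Delta_n(a)$. Also, $u_a$ is constant only for $a=0$.
\end{lem}

\begin{proof}
We have
$$
u_a(n)\le a_n^++(1-\eta)\sum_{m<n}a_m^+=v(a)+a_n^+-(1-\eta)\sigma_n(a)=v(a)+\Delta_n(a).
$$
As $\Delta_m(a)\to0$ for $m\to+\infty$ and $\varphi_t>0$, the upper limit in \eqref{eq:liminf} is at most $v(a)$ and the lower limit is at least $-v(a)$.

Conversely, apply \eqref{eq:pattern} with $F=\{m:|m|\le p,\ a_m>0\}$ and with $V$ the open ball of radius $1/p$ about $t$. We get $n>p$ such that
$$
u_a(n)\ge v(a)-2\sum_{|m|>p}|a_m|,\qquad\varphi_t(n)\le p^{-2}+2^{-p}.
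$$
Letting $p\to\infty$ proves \eqref{eq:liminf}.

A minimizer $n$ satisfies $\varphi_t(n)-u_a(n)\le-v(a)$ by \eqref{eq:liminf}, so $\varphi_t(n)\le\Delta_n(a)$ by \eqref{eq:excess}. If $u_a$ is constant, its value equals both $v(a)\ge0$ and $-v(-a)\le0$. Hence $v(a)=v(-a)=0$ and $a=0$.
\end{proof}

So a minimizer has to beat the level $-v(a)$, which is always approached at infinity. It can do so only where $\Delta_n(a)>0$. The next lemma shows that each such index uses up all but a fraction $\eta$ of the remaining positive mass of $a$.

\begin{lem}\label{lem:decay}
If $n_1<\dots<n_j$ and $\Delta_{n_i}(a)>0$ for all $i\le j$, then
\begin{equation}\label{eq:decay}
\Delta_{n_j}(a)\le\eta^j\sigma_{n_1}(a)\le\eta^j\|a\|_1 .
\end{equation}
If $\|a\|_1\le1$, then the set of $t\in T$ for which $\varphi_t-u_a$ attains its infimum is covered by sets $C_1,C_2,\dots$ with $\diam C_j\le2(\eta^j\|a\|_1)^{1/2}$.
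\end{lem}

\begin{proof}
From $\Delta_{n_i}(a)>0$ we get $\sigma_{n_{i+1}}(a)\le\sigma_{n_i+1}(a)<\eta\sigma_{n_i}(a)$ for $i<j$. Together with $\Delta_{n_j}(a)\le\eta\sigma_{n_j}(a)$ this gives \eqref{eq:decay}.

By \eqref{eq:decay}, each element of $\{n:\Delta_n(a)>0\}$ has only finitely many predecessors in this set. So the set can be listed as $n_1<n_2<\dots$, the list being possibly finite or empty. By Lemma~\ref{lem:level}, a minimizer of $\varphi_t-u_a$ is some $n_j$ with $\varphi_t(n_j)\le\eta^j\|a\|_1<1$. Therefore $\rho(t,t_{n_j})^2\le\eta^j\|a\|_1$, and we take for $C_j$ the corresponding ball about $t_{n_j}$.
\end{proof}

As usual, a set is \emph{residual} if its complement is meagre.

\begin{lem}\label{lem:residual}
Let $A\subset T$. Suppose that the set of $a\in\ell_1$ such that $\varphi_t-u_a$ attains its infimum for all $t\in A$ is residual. Then $A$ is a countable union of $\sqrt\eta$-small sets.
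\end{lem}

\begin{proof}
Cover the complement of the residual set by closed nowhere dense sets $H_1,H_2,\dots$. Let $D$ be the countable dense set of finitely supported rational vectors in $\ell_1$. For $\bar a\in D$ fix $p(\bar a)\in\N$ such that $\bar a$ is supported in $[-p(\bar a),p(\bar a)]$. For $t\in A$ put
$$
D_t:=\{a\in D:\ 2\Delta_n(a)<\varphi_t(n)\text{ for all }n\in\Z\}
$$
and let $F_t$ be the closure of $D_t$. Note that $0\in D_t$. If $a\in F_t$, then $\Delta_n(a)\le\varphi_t(n)/2<\varphi_t(n)$ for all $n$, so $\varphi_t-u_a$ has no minimizer by Lemma~\ref{lem:level}. Thus $F_t\subset\bigcup_iH_i$.

Baire's theorem in $F_t$ yields $\bar a\in D_t$ and $i,l\in\N$ such that
\begin{equation}\label{eq:baire}
a\in F_t,\ \|a-\bar a\|_1<1/l\quad\Longrightarrow\quad a\in H_i .
\end{equation}
For $n<-p(\bar a)$ we have $\Delta_n(\bar a)\le0$ and $\varphi_t(n)\ge1$. Hence the positive numbers $\varphi_t(n)-2\Delta_n(\bar a)$, $n\le p(\bar a)$, are bounded away from zero. Since all $\Delta_n$ are $1$-Lipschitz, after increasing $l$ we also have
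\begin{equation}\label{eq:slack}
n\le p(\bar a),\ \|a-\bar a\|_1<1/l\quad\Longrightarrow\quad2\Delta_n(a)<\varphi_t(n).
\end{equation}
Let $A(\bar a,i,l)$ be the set of $t\in A$ satisfying \eqref{eq:baire} and \eqref{eq:slack}. These countably many sets cover $A$. We show that each is $\sqrt\eta$-small.

Let $0<\mu<1/(2l)$. Choose $a\in D\setminus H_i$ with $\|a-\bar a\|_1<\mu$. As $a$ is finitely supported, there are only finitely many indices $n>p(\bar a)$ with $\Delta_n(a)>0$, say $n_1<\dots<n_m$. Moreover, $\sigma_n(a)\le\mu$ for $n>p(\bar a)$.

Take any $t\in A(\bar a,i,l)$. By \eqref{eq:baire}, $a\notin D_t$, so $\varphi_t(n)\le2\Delta_n(a)$ for some $n$. By \eqref{eq:slack}, this $n$ is some $n_j$. Now \eqref{eq:decay} gives $\varphi_t(n_j)\le2\mu\eta^j<1$, whence $\rho(t,t_{n_j})\le\sqrt{2\mu}\,\eta^{j/2}$. So $m$ balls with these radii cover $A(\bar a,i,l)$, and $\mu$ can be arbitrarily small.
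\end{proof}

\section{Abstract perturbation spaces}\label{sec:abstract}

The idea of drawing the perturbation from a Banach space of functions and applying Baire's theorem there goes back to~\cite{DGZ}. We use the axioms of \cite[Definition~3.1]{TZ}.

\begin{dfn}\label{dfn:pert}
A \emph{perturbation space} on a complete metric space $X$ is a Banach space $(\cP,\|\cdot\|_\cP)$ of bounded uniformly continuous functions $X\to\R$ such that
\begin{itemize}
\item[(i)] there is $c>0$ with $\|g\|_\infty\le c\|g\|_\cP$ for all $g\in\cP$;
\item[(ii)] to each $\eps>0$ there corresponds $\delta>0$ such that for every $x\in X$ some $b\in\cP$ satisfies $\|b\|_\cP\le\eps$, $x\in\Omega_b(\delta)$ and $\diam\Omega_b(3\delta)\le\eps$.
\end{itemize}
\end{dfn}

To verify (ii) it suffices to find, for each $\eps>0$, constants $M,\gamma>0$ such that for every $x\in X$ there is $\chi\in\cP$ with
\begin{equation}\label{eq:peak}
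\|\chi\|_\cP\le M,\qquad\chi\le1=\chi(x),\qquad\diam\{\chi>1-\gamma\}\le\eps .
\end{equation}
Indeed, one then takes $b=-\eps\chi/M$ and $\delta=\eps\gamma/(4M)$.

We first show how to obtain perturbation spaces with prescribed behaviour on a subset. Let $\cL$ be the Banach space of bounded Lipschitz functions on $X$, with the norm $\|g\|_\infty+\Lip g$. If $X$ is a Banach space whose norm is Fr\'echet differentiable (hence $C^1$) off the origin, let $\cL$ be instead the closed subspace of its $C^1$ members.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Suppose that the points $z_w$ are $7r$-separated, that is, their mutual distances are at least $7r$, and that $|c_w|\le1$. Then
\begin{equation}\label{eq:plateau}
\sum_wc_w\psi\big(d(\cdot,z_w)/r\big)\in\cL,\quad\text{with norm at most }1+2r^{-1}\Lip\psi,
\end{equation}
because the supports of the summands are at mutual distances at least $r$. Below $B(z,r)$ denotes a closed ball.

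\begin{lem}\label{lem:transfer}
Let $Z\subset X$ and let $\cQ$ be a Banach space of functions on $Z$ with continuous point evaluations. Suppose that for arbitrarily small $r>0$ there are a $7r$-separated family $(z_w)_{w\in W}$ in $X$ with $Z\subset\bigcup_wB(z_w,r)$, a number $\gamma\in(0,1)$, and numbers
$$
c_{ww}=1,\qquad 0\le c_{ww'}\le1-\gamma\quad(w'\ne w),
$$
such that the functions $q_w$, defined by $q_w:=c_{ww'}$ on $Z\cap B(z_{w'},r)$, form a bounded subset of $\cQ$. Then
$$
\cP:=\{g\in\cL:\ g|_Z\in\cQ\},\qquad\|g\|_\cP:=\|g\|_\cL+\|g|_Z\|_\cQ,
$$
is a perturbation space on $X$.
\end{lem}

\begin{proof}
The space $\cP$ is isometric to the closed subspace $\{(g,q):g|_Z=q\}$ of $\cL\oplus_1\cQ$, so it is complete. Clearly (i) holds. Given $\eps>0$, take $r\le\eps/6$ as in the hypothesis, and let $x\in X$.

If $d(x,z_w)\le2r$ for some $w$, put $\chi:=\sum_{w'}c_{ww'}\psi(d(\cdot,z_{w'})/r)$. Then $\chi|_Z=q_w$, $\chi\le1=\chi(x)$, and $\chi\le1-\gamma$ outside $B(z_w,3r)$.

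Otherwise $B(x,r)$ misses $Z$, and we put $\chi:=\psi(3d(\cdot,x)/r)$. This function vanishes outside $B(x,r)$, and so on $Z$.

In both cases $\|\chi\|_\cP$ is bounded independently of $x$ by \eqref{eq:plateau}, and \eqref{eq:peak} holds.
\end{proof}

In the next two lemmas $\cP$ is an arbitrary perturbation space on $X$. We shall use the obvious inclusion
\begin{equation}\label{eq:sup}
\Omega_{f+h}(r)\subset\Omega_f(r+2\|h\|_\infty).
\end{equation}

\begin{lem}\label{lem:porous}
For every $\eps>0$ there is $\kappa(\eps)\in(0,1/2]$ with the following property. For any $f\in\Gamma(X)$, each closed ball of radius $R$ in $\cP$ contains a closed ball of radius $\kappa(\eps)R$ all of whose elements $g$ satisfy
$$
\diam\Omega_{f+g}(\kappa(\eps)R)\le\eps .
$$
\end{lem}

\begin{proof}
Take $\delta$ from (ii) and put $\kappa:=\min\{1/2,\ \delta/(2\eps(1+2c))\}$. Let $h$ be the centre of the ball and let $\lambda:=R/(2\eps)$. Choose $x\in\Omega_{f+h}(\lambda\delta)$ and then $b$ as in (ii). If $y\in\Omega_{f+h+\lambda b}(\lambda\delta)$, then
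$$
\lambda b(y)\le\lambda b(x)+(f+h)(x)-(f+h)(y)+\lambda\delta\le\lambda(\inf b+3\delta).
$$
Hence $\diam\Omega_{f+h+\lambda b}(\lambda\delta)\le\eps$. Since $\|\lambda b\|_\cP\le R/2$, the ball of radius $\kappa R$ about $h+\lambda b$ lies in the given one. As $(1+2c)\kappa R\le\lambda\delta$, it has the required property by \eqref{eq:sup}.
\end{proof}

\begin{lem}\label{lem:stable}
Let $\cP$ and $(f_t)_{t\in T}$ satisfy the assumptions of Theorem~\ref{thm:positive}, and let $B\subset\cP$ be bounded. There is $K\ge1$ such that, for $g\in B$, $r>0$ and $\rho(s,t)\le r$, we have $|\inf(f_s+g)-\inf(f_t+g)|\le Kr$ and
$$
x\in\Omega_{f_s+g}(r)\quad\Longrightarrow\quad d\big(x,\Omega_{f_t+g}(Kr)\big)\le Kr .
$$
In particular,
\begin{equation}\label{eq:stable}
\diam\Omega_{f_s+g}(r)\le\diam\Omega_{f_t+g}(Kr)+2Kr .
\end{equation}
\end{lem}

\begin{proof}
There is $K_0$, independent of $g,r,s,t$, such that for each $x$ with $f_s(x)<\infty$ some $y$ satisfies
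$$
d(x,y)\le K_0r,\qquad(f_t+g)(y)\le(f_s+g)(x)+K_0r .
$$
For a Lipschitz family take $y=x$. For an epi-Lipschitz family take $y$ with $d(x,y)\le Lr$ and $f_t(y)\le f_s(x)+(L+1)r$. In that case $\sup_{g\in B}\Lip g<\infty$, by the uniform boundedness principle for the functionals $g\mapsto(g(x')-g(x''))/d(x',x'')$, $x'\ne x''$.

By the symmetry between $s$ and $t$, the two infima differ by at most $K_0r$. So if $x\in\Omega_{f_s+g}(r)$, then $y\in\Omega_{f_t+g}((2K_0+1)r)$. Put $K:=2K_0+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{sec:example}

We place in $E$ a product of countably many copies of the problem of Section~\ref{sec:lem}, with $\eta$ tending to zero. Write $\beta^k$ and $u^k_a$ for the functions corresponding to $\eta_k:=4^{-k}$, $k\ge1$.

\medskip\noindent\emph{The domain.}
By Riesz's lemma, the unit ball of $E$ contains a $1$-separated family $(y_n)_{n\in\Z}$. For $\xi\in\Z^\N$ put
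$$
z(\xi):=\sum_{k\ge1}10^{-k}y_{\xi_k}.
$$
If $\xi$ and $\xi'$ first differ in coordinate $k$, then
$$
\tfrac79\,10^{-k}\le\|z(\xi)-z(\xi')\|\le\tfrac{20}9\,10^{-k}.
$$
So $Z:=z(\Z^\N)$ is a bi-Lipschitz copy of a complete metric space, and is therefore closed. For $w\in\Z^k$ put $z_w:=\sum_{l\le k}10^{-l}y_{w_l}$, and let $r_k:=10^{-k}/9$. By the same estimate the points $z_w$, $w\in\Z^k$, are $7r_k$-separated. Also $z(\xi)\in B(z_w,r_k)$ for $w=(\xi_1,\dots,\xi_k)$.

\medskip\noindent\emph{The perturbation space.}
Let $\cQ$ consist of the functions on $Z$ of the form
\begin{equation}\label{eq:Q}
q(z(\xi))=-\sum_{k\ge1}10^{-k}u^k_{a^k}(\xi_k),\qquad\|q\|_\cQ:=\sum_{k\ge1}\|a^k\|_1<\infty .
\end{equation}
The representation is unique. Indeed, if $q=0$, then varying one coordinate shows that each $u^k_{a^k}$ is constant, so $a^k=0$ by Lemma~\ref{lem:level}. Thus $\cQ$ is a Banach space, and $|q|\le\|q\|_\cQ$.

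For $w,w'\in\Z^k$ put
$$
c_{ww'}:=\frac1k\sum_{l\le k}\beta^l(w'_l-w_l).
$$
Then $c_{ww}=1$, and $0\le c_{ww'}\le1-\eta_k/k$ for $w'\ne w$. The function
$$
q_w(z(\xi))=\frac1k\sum_{l\le k}\beta^l(\xi_l-w_l)
$$
has the form \eqref{eq:Q}, with $a^l=-k^{-1}10^l\mathbf 1_{\{w_l\}}$ for $l\le k$ and $a^l=0$ for $l>k$. So $\|q_w\|_\cQ\le10^k$. Lemma~\ref{lem:transfer} now gives a perturbation space $\cP$ on $E$. It has the stated regularity and does not depend on $T$.

For $g\in\cP$ let $\pi_kg\in\ell_1$ be the vector $a^k$ in the representation \eqref{eq:Q} of $g|_Z$. The operator $\pi_k$ is linear and bounded. By \eqref{eq:plateau} it has the bounded linear right inverse
$$
J_ka:=-10^{-k}\sum_{w\in\Z^k}u^k_a(w_k)\,\psi\big(\|\cdot-z_w\|/r_k\big).
$$

\medskip\noindent\emph{The family.}
Given $T$, take $\varphi_t$ from Section~\ref{sec:lem} and put
$$
f_t(z(\xi)):=\sum_{k\ge1}10^{-k}\varphi_t(\xi_k),\qquad f_t:=+\infty\text{ on }E\setminus Z .
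$$
Each $f_t$ is bounded and continuous on the closed set $Z$, so $f_t\in\Gamma(E)$. The family is Lipschitz with $L=2/9$. For $g\in\cP$,
$$
(f_t+g)(z(\xi))=\sum_{k\ge1}10^{-k}\big(\varphi_t-u^k_{\pi_kg}\big)(\xi_k).
$$
The coordinates vary independently, so
\begin{equation}\label{eq:split}
t\in S(g)\quad\Longrightarrow\quad\varphi_t-u^k_{\pi_kg}\text{ attains its infimum for every }k .
\end{equation}

\medskip\noindent\emph{Proof of (a).}
Fix $g\in\cP$. Since $\sum_k\|\pi_kg\|_1<\infty$, we have $\|\pi_kg\|_1\le1/4$ for all large $k$. For each such $k$, \eqref{eq:split} and Lemma~\ref{lem:decay} give a cover of $S(g)$ with $\diam C_j\le(2^{-k})^j$. Hence $S(g)$ is microscopic.

\medskip\noindent\emph{Proof of (b).}
Let $A:=\bigcap_{g\in G}S(g)$ and fix $k$. The map $(h,a)\mapsto h+J_ka$ is an isomorphism of $\ker\pi_k\times\ell_1$ onto $\cP$. The Kuratowski--Ulam theorem \cite[Theorem~15.1]{Ox} says that if $Y_2$ has a countable base, then a residual subset of $Y_1\times Y_2$ has residual sections in $Y_2$ over a residual set of points of $Y_1$. So for some $h\in\ker\pi_k$ the set $\{a:h+J_ka\in G\}$ is residual in $\ell_1$.

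By \eqref{eq:split}, for every $a$ in this set and every $t\in A$ the function $\varphi_t-u^k_a$ attains its infimum. By Lemma~\ref{lem:residual}, $A$ is a countable union of $2^{-k}$-small sets. As $k$ is arbitrary, $A$ is upper microscopic.

\medskip
Finally, if $T=[0,1]$, then $\varphi_t(n)-t^2$ is affine in $t$. So the functions $f_t-t^2/9$ form a segment. This family is Lipschitz and has the same sets $S(g)$. \qed

\section{Proof of Theorem~\ref{thm:positive}}\label{sec:positive}

Let $\kappa_k:=\kappa(1/k)$ be the constants of Lemma~\ref{lem:porous}. All covering sets below are taken nonempty.

\medskip\noindent\emph{Proof of (a).}
We use one cover for each accuracy $1/k$. We interleave the covers so that the steps with small $\kappa_k$ are rare. Choose natural numbers $l_1<l_2<\dots$ with
$$
\sum_k2^{-l_k}\log(1/\kappa_k)\le1 .
$$
The numbers $n(k,j):=2^{l_k}(2j-1)$, $k,j\ge1$, are pairwise distinct.

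Let $B_0\subset\cP$ be a closed ball of radius $R$, and let $K$ be given for it by Lemma~\ref{lem:stable}. For any $\lambda>0$ we have $(\min\{1,\lambda\}\theta)^j\le\lambda\theta^j$. So for each $k$ the microscopic space $T$ has a cover $(C_{k,j})_{j\ge1}$ with
$$
\diam C_{k,j}\le r_{k,j}:=K^{-1}R\exp(-2^{l_k+1}j).
$$
Pick $t_{k,j}\in C_{k,j}$.

Define closed balls $B_0\supset B_1\supset\dots$ as follows. If $n=n(k,j)$, obtain $B_n$ from $B_{n-1}$ by Lemma~\ref{lem:porous}, applied to $f_{t_{k,j}}$ with $\eps=1/k$. For all other $n$ put $B_n:=B_{n-1}$. For each $k$, at most $n2^{-l_k}$ of the numbers $n(k,j)$ lie in $[1,n]$. Hence the radius $R_n$ of $B_n$ satisfies
$$
R_n\ge R\prod_k\kappa_k^{\,n2^{-l_k}}\ge R\exp(-n).
$$
In particular, $Kr_{k,j}\le R_{n(k,j)}$.

Let $g$ be the common point of the balls, and let $s\in T$. For each $k$ there is $j$ with $s\in C_{k,j}$, and \eqref{eq:stable} gives
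$$
\diam\Omega_{f_s+g}(r_{k,j})\le\frac1k+2R\exp(-2^{l_k+1}).
$$
The right-hand side tends to zero as $k\to\infty$, so $f_s+g$ has a strong minimum. Thus $g\in U\cap B_0$.

\medskip\noindent\emph{Proof of (b).}
For $A\subset T$ put
\begin{equation}\label{eq:Uk}
U_k(A):=\{g\in\cP:\ \exists r>0\ \ \forall s\in A\ \ \diam\Omega_{f_s+g}(r)\le2/k\}.
\end{equation}
This set is open by \eqref{eq:sup}. We claim that it is dense if $A$ is $\kappa_k$-small.

Take a closed ball of radius $R\le1/(2k)$ and the corresponding $K$. Cover $A$ by $C_1,\dots,C_m$ with $\diam C_j\le K^{-1}R\kappa_k^j$, and pick $s_j\in C_j$. Applying Lemma~\ref{lem:porous} successively to $f_{s_1},\dots,f_{s_m}$, we find $g$ in the ball such that $\diam\Omega_{f_{s_j}+g}(R\kappa_k^j)\le1/k$ for all $j\le m$. By \eqref{eq:stable}, $g\in U_k(A)$, with $r=K^{-1}R\kappa_k^m$. This proves the claim.

For each $k$ write $T=\bigcup_iA_{k,i}$ with $\kappa_k$-small sets $A_{k,i}$. Then $\bigcap_{k,i}U_k(A_{k,i})$ is a dense $G_\delta$ set contained in $U$.

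\medskip\noindent\emph{Continuity.}
Let $g\in U$ and $r=\rho(s,t)>0$. Lemma~\ref{lem:stable} gives
$$
d(x_s,x_t)\le Kr+\diam\Omega_{f_t+g}(Kr),
$$
which tends to zero as $s\to t$. By the same lemma $\inf(f_t+g)$ is continuous in $t$. Hence so is $f_t(x_t)=\inf(f_t+g)-g(x_t)$. \qed

\section{Proofs of Theorems~\ref{thm:noncompact} and~\ref{thm:poly}}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:noncompact}]
Since $X$ is not totally bounded, it contains an $\eps_0$-separated family $(z_n)_{n\in\Z}$ for some $\eps_0>0$. Let $Z$ be the closed set of these points and let $\eta:=\theta^2/4$. Let $\cQ$ consist of the functions $z_n\mapsto-u_a(n)$, $a\in\ell_1$, with the norm $\|a\|_1$. This norm is well defined by Lemma~\ref{lem:level}. Lemma~\ref{lem:transfer} applies with any $r\le\eps_0/7$, $c_{mn}=\beta(n-m)$ and $\gamma=\eta$, and gives a perturbation space $\cP$.

Put $\Lambda:=2+2/\eps_0$ and
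$$
f_t(x):=\min\Big\{5,\ \inf_{n\in\Z}\big(\varphi_t(n)+\Lambda d(x,z_n)\big)\Big\}.
$$
This is a Lipschitz family of bounded Lipschitz functions, and $f_t(z_n)=\varphi_t(n)$ because $0<\varphi_t\le2$.

Let $\|g\|_\cP\le1$. Then $g(z_n)=-u_a(n)$ with $\|a\|_1\le1$, and $m_t:=\inf(\varphi_t-u_a)\le3$. As $|g|\le1$ and $\Lip g\le1$,
$$
(f_t+g)(x)\ge\min\{4,\ m_t+d(x,Z)\}.
$$
So $\inf(f_t+g)=m_t$ and every minimizer lies in $Z$. Now (a) follows from Lemma~\ref{lem:decay}, since $2\eta^{j/2}\le\theta^j$.

For (b) take $T=\N$ with all nonzero distances equal to $1$. Suppose that $r>0$ and $\diam\Omega_{f_i+g}(r)<\eps_0$ for all $i\le N$. Then for each $i\le N$ exactly one integer $n=n(i)$ satisfies $(\varphi_i-u_a)(n)\le m_i+r$. It is a minimizer, and $m_i+r\le-v(a)$ by \eqref{eq:liminf}. With \eqref{eq:excess} this gives
$$
\varphi_i(n(i))+r\le\Delta_{n(i)}(a)\le\eta<1 .
$$
Hence $t_{n(i)}=i$, so $n(1),\dots,n(N)$ are distinct. Applying \eqref{eq:decay} to them, arranged in increasing order, we get $r\le\eta^N<\theta^N$. This proves (b).

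For $X=\R$ take $z_n=n$; then $\cP$ consists of $C^1$ functions. Let $\widetilde\cP$ be the set of $g$ all of whose translates lie in $\cP$ and satisfy
$$
\|g\|_{\widetilde\cP}:=\sup_{s\in\R}\|g(\cdot+s)\|_\cP<\infty .
$$
It is isometric to a closed subspace of $\ell_\infty(\R;\cP)$, so it is complete, and the translations act on it isometrically. For $r\le1/7$ let $\chi:=\sum_n\beta(n)\psi(|\cdot-n|/r)$. If $s=m+s_0$ with $m\in\Z$ and $|s_0|\le1/2$, then
$$
\chi(n+s)=\psi(|s_0|/r)\,\beta(n+m),\qquad n\in\Z .
$$
So the restriction of $\chi(\cdot+s)$ to $\Z$ has norm at most $1$ in $\cQ$, and $\chi\in\widetilde\cP$. The translates of $\chi$ satisfy \eqref{eq:peak} with $\gamma=\eta$ and any $\eps\ge6r$. Thus $\widetilde\cP$ is a perturbation space. Its unit ball lies in that of $\cP$, so (a) and (b) hold for it.
\end{proof}

For Theorem~\ref{thm:poly} we choose the coefficients of finitely many perturbations all at once, by averaging.

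\begin{lem}\label{lem:isolation}
Let $f_1,\dots,f_N\in\Gamma(X)$, $b_1,\dots,b_m:X\to[-1,1]$ and $r>0$. There is $\tau\in[1,2]^m$ such that $g:=-\sum_j\tau_jb_j$ satisfies
$$
\sum_{j\le m}|b_j(y)-b_j(y')|\le4m\sqrt{Nr}\quad\text{for all }i\le N,\ y,y'\in\Omega_{f_i+g}(r).
$$
\end{lem}

\begin{proof}
The function $V_i(\tau):=\sup_X(\sum_j\tau_jb_j-f_i)$ is convex on $\R^m$ and $1$-Lipschitz in each variable. Let $\mu:=\sqrt{r/N}$, let $e_j$ be the coordinate vectors, and put
$$
D_{ij}(\tau):=V_i(\tau+\mu e_j)+V_i(\tau-\mu e_j)-2V_i(\tau)\ge0 .
$$
Fix all variables except $\tau_j$ and write $\phi(\tau_j):=V_i(\tau+\mu e_j)-V_i(\tau)$. Then $|\phi|\le\mu$ and
$$
\int_1^2D_{ij}\,d\tau_j=\int_{2-\mu}^2\phi-\int_{1-\mu}^1\phi\le2\mu^2 .
$$
Hence $\sum_{i,j}D_{ij}(\tau)\le2mN\mu^2=2mr$ for some $\tau\in[1,2]^m$.

If $y,y'\in\Omega_{f_i+g}(r)$, then
$$
V_i(\tau+\mu e_j)\ge V_i(\tau)-r+\mu b_j(y),\qquad V_i(\tau-\mu e_j)\ge V_i(\tau)-r-\mu b_j(y').
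$$
Adding these, and interchanging $y$ and $y'$, we get $\mu|b_j(y)-b_j(y')|\le D_{ij}(\tau)+2r$. Summation over $j$ gives the bound $4mr/\mu=4m\sqrt{Nr}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix $\eps>0$ and $N$. We find $r,C>0$, independent of $f_1,\dots,f_N$, such that some $g$ with $\|g\|_\cP\le C$ satisfies $\diam\Omega_{f_i+g}(r)\le\eps$ for all $i\le N$. Applying this to the functions $Cf_i$ and dividing by $C$, we obtain a perturbation in the unit ball, with $r/C$ in place of $r$.

Assume (H1). We may suppose that $\diam X>\eps$. By (ii), $\cP$ separates the points of $X$. Since $\{(y,y'):d(y,y')\ge\eps\}$ is compact, there are $b_1,\dots,b_m\in\cP$ with $|b_j|\le1$ and $\gamma>0$ such that $\sum_j|b_j(y)-b_j(y')|>\gamma$ on this set. By Lemma~\ref{lem:isolation} we can take $r=\gamma^2/(16m^2N)$ and $C=2\sum_j\|b_j\|_\cP$. Here $m$, $\gamma$ and $C$ do not depend on $N$.

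Assume (H2). Choose $x_j\in\Omega_{f_j}(1/4)$ and let $b_j$ be the corresponding bump, $j\le N$. Apply Lemma~\ref{lem:isolation} with $m=N$ and $r=1/(100N^3)$, so that its bound equals $2/5$. If $y\in\Omega_{f_i+g}(r)$, then
$$
2\sum_jb_j(y)\ge-g(y)\ge-g(x_i)+f_i(y)-f_i(x_i)-r\ge1-\tfrac14-r>\tfrac12 .
$$
If two points $y,y'$ of this set were more than $\eps$ apart, no $b_j$ would be positive at both. Then
$$
\sum_j|b_j(y)-b_j(y')|=\sum_jb_j(y)+\sum_jb_j(y')>\tfrac12,
$$
a contradiction. So we can take $C=2MN$, and $r/C=1/(200MN^4)$.

For the last statement it suffices to show that each open set $U_k(T)$ from \eqref{eq:Uk} is dense. Take a closed ball with centre $h$ and radius $R$, and the constant $K$ of Lemma~\ref{lem:stable}. By the assumption on the dimension, $T$ is covered by $N(r)$ sets of diameter at most $r$, where $rN(r)^\nu\to0$ as $r\to0$. Let $\kappa$ correspond to $\eps=1/k$, and choose $r$ so small that
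$$
Kr\le\min\{\kappa RN(r)^{-\nu},\ 1/(2k)\}.
$$
Pick a point $s_i$ in each set of the cover. The first part of the theorem, applied to the functions $(f_{s_i}+h)/R$, gives $g$ in the ball with $\diam\Omega_{f_{s_i}+g}(Kr)\le1/k$ for all $i$. By \eqref{eq:stable}, $g\in U_k(T)$.
\end{proof}

\end{document}
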